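\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Network Creation with Homophilic Agents:\\ Short Proofs of Existence and Two-Type Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Creation Games with homophilic agents explain how a preference for similar neighbors can segregate a social network. Bullinger, Lenzner, and Melnichenko introduced two such games and proved that the one with decreasing effort of integration has a pairwise stable network for every number of types, all type sizes, and every edge cost. Their proof combines four constructions in a case analysis. We give a short proof based on one counting step: for edge cost below $1$, either the complete network is stable, or so is every maximal network that contains all same-type edges and has only monochromatic triangles. We also derive their structure theorems for both games, which concern two types and edge cost slightly below $1$, from one common argument.
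\end{abstract}

\section{Introduction}

Social networks are built by their members, who weigh the effort of keeping a contact against the benefit of being close to everybody else. The \emph{Network Creation Game (NCG)} of \citet{FLM03} turns this tradeoff into a game with an edge cost parameter $\alpha$. \citet{BLM22} added homophily by dividing the agents into types. In their game with \emph{increasing comfort among friends} (ICF-NCG), same-type neighbors make all edges cheaper. In their game with \emph{decreasing effort of integration} (DEI-NCG), each edge to another type makes the next such edge cheaper.

Their paper has three theorems. The most general one, which also has the longest proof, says that the DEI-NCG always has a pairwise stable network (their Theorem~5.5). The other two treat two types and $\frac{n_R}{n_R+1}<\alpha<1$, where $n_R$ is the size of the majority. In this range, stable networks of both games join the two types by nothing more than a matching (their Theorems~4.3 and~5.4).

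Our main goal is a simpler proof of the existence theorem at full strength. The difficulty lies in the range $\alpha<1$. Let $m$ be the number of agents outside a largest type. In the complete network, every agent has \emph{at least} $m$ neighbors of other types. In a network with all same-type edges and only monochromatic triangles, every missing edge has an endpoint who would have \emph{at most} $m$ such neighbors after buying it. So it only matters whether an agent's $m$-th edge to another type is worth one unit of distance. If it is, the complete network is stable. If it is not, every maximal network of the second kind is stable. This proves Theorem~\ref{thm:exist}, using only the elementary observations in Section~\ref{sec:prelim}.

The same observations give both structure theorems in their original range (Theorems~\ref{thm:structure} and~\ref{thm:char}). As a supplement, they also give existence in the ICF-NCG for any number of types (Proposition~\ref{prop:icf}). No proof relies on an external result.

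\section{Related Work}

Pairwise stability is due to \citet{JW96}, and the bilateral NCG to \citet{CP05}. A related model with two communities is studied by \citet{MZ17}. Stable networks can be obtained from Tarski's fixed point theorem when links reinforce each other, see, for example, \citet{SG21}. This does not apply directly here, because a new edge can lower the distance benefit of other edges.

Closest to this paper is the original proof of \citet{BLM22}. All comparisons and statement numbers refer to its arXiv version; we have not been able to compare with the proofs in the journal version \citep{BLM25}. Besides the star and the complete network, that proof uses two constructions. The first is a network with a hub, whose position depends on the type sizes and whose stability is checked in three parameter regimes. The second is the output of a greedy algorithm, shown to be stable for $\frac{k}{k+1}\le\alpha\le1$, where $k$ is the number of types. A final case analysis verifies that these ranges leave no gap.

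We keep their star, complete network, and greedy network, as well as their observation that in the last of these an agent has at most one neighbor in each other type. What is new is the count at a suitably chosen endpoint of a missing edge. It meets the threshold of the complete network exactly, so the hub, its three regimes, and the final case analysis all disappear. We describe the greedy network by maximality, as is customary for triangle-saturated graphs \citep{EM02}.

For the structure theorems the saving is smaller. We follow the outline of their proof for the ICF-NCG, merge its two cases, and observe that it also covers the DEI-NCG, for which they give a separate argument.

\section{Preliminaries and Model}\label{sec:prelim}

A set $V$ of $n$ agents is partitioned into $k\ge2$ nonempty \emph{types}. Type $T$ has agent set $V_T$ and size $n_T$. We fix a smallest type $B$ (\emph{blue}) and a different, largest type $R$ (\emph{red}). A \emph{network} is a simple undirected graph $G$ on $V$. A pair of agents is \emph{monochromatic} if their types agree and \emph{bichromatic} otherwise. The neighbors of $u$ of her own type are her \emph{friends}, and her other neighbors are her \emph{strangers}. Their numbers are $f_G(u)$ and $e_G(u)$. An agent with a stranger is \emph{curious}. A network is \emph{fully intra-connected} if each type is a clique.

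\paragraph*{Network Creation Games with Homophilic Agents}
Given $\alpha>0$, agent $u$ has cost $a_G(u)+d_G(u)$. Here $d_G(u)$ is the sum of her distances to all agents,\footnote{Agents in different components have a prohibitively large distance $M$; any $M\ge n+2\alpha+1$ will do. Thus joining two components is an improvement, as in the arguments of \citet{BLM22}. With $M=\infty$, all proofs are unchanged if only connected networks are admitted as stable.} and the neighborhood cost $a_G(u)$ in the two games is
\[
a^{\mathit{ICF}}_G(u)=\alpha\deg_G(u)\Bigl(1+\frac1{f_G(u)+1}\Bigr),
\qquad
a^{\mathit{DEI}}_G(u)=\alpha\Bigl(\deg_G(u)+\sum_{j=1}^{e_G(u)}\frac1j\Bigr).
\]

For a pair $uv$, let $G^+$ and $G^-$ be $G$ with and without the edge $uv$. The \emph{price} of $uv$ for $u$ is $a_{G^+}(u)-a_{G^-}(u)$. With $f=f_{G^-}(u)$ and $e=e_{G^-}(u)$, subtraction gives the following prices, all of which are at most $2\alpha$.
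\begin{center}
\begin{tabular}{lcc}
\toprule
& monochromatic & bichromatic\\
\midrule
ICF-NCG & $\alpha\bigl(1+\frac{1-e}{(f+1)(f+2)}\bigr)$ & $\alpha\bigl(1+\frac1{f+1}\bigr)$\\[4pt]
DEI-NCG & $\alpha$ & $\alpha\bigl(1+\frac1{e+1}\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{gain} of $uv$ for $u$ is $d_{G^-}(u)-d_{G^+}(u)$. We need two facts about it.
\begin{itemize}
\item[(G1)] The gain is at least $1$. It is at least $2$ if $u$ and $v$ have no common neighbor.
\item[(G2)] The gain is exactly $1$ if all agents are within distance $2$ of $u$ in $G^-$.
\end{itemize}
For (G1), consider the distance to $v$ alone. For (G2), note that a path from $u$ through $v$ to a third agent has length at least $2$.

\paragraph*{Stable Networks}
A network is \emph{pairwise stable}, or \emph{stable} for short, if no agent strictly lowers her cost by deleting one of her edges, and no two agents both strictly lower their costs by adding the edge between them. Equivalently, each edge has price at most its gain for both endpoints, and each non-edge has price at least its gain for some endpoint.

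\begin{proposition}\label{prop:basic}
The following statements hold in both games.
\begin{enumerate}
\item For $\alpha\ge1$, every star is stable.
\item For $\alpha<1$, every stable network has diameter at most $2$.
\item For $\alpha<1$, a network of diameter at most $2$ is stable if every edge in a triangle has price at most $1$ for both endpoints, and every non-edge has price at least $1$ for some endpoint.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Deleting an edge disconnects the star. A leaf has $e\le1$, so for her a new edge has price at least $\alpha\ge1$, and it has gain $1$ by (G2).

(2) A pair at distance more than $2$ has gain at least $2>2\alpha$ for both agents.

(3) An edge in no triangle has gain at least $2>2\alpha$. All other edges have gain at least $1$, and all non-edges have gain exactly $1$.
\end{proof}

A \emph{completion} of a network $H$ is an edge-maximal network $G\supseteq H$ with the same triangles as $H$. One exists by finiteness. Every completion has diameter at most $2$, since two non-adjacent agents without a common neighbor could be joined without creating a triangle.

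\section{Increasing Comfort among Friends}

We first record existence for this game. The proof is in the appendix, and nothing else depends on it.

\begin{proposition}\label{prop:icf}
For all $k\ge2$, all type sizes, and all $\alpha>0$, the ICF-NCG has a pairwise stable network.
\end{proposition}

Now let $k=2$ and $\frac{n_R}{n_R+1}<\alpha<1$. For a bichromatic pair we have $f+1\le n_R$ and $e+1\le n_R$. Hence, in both games,
\begin{equation}\label{eq:dear}
\text{every bichromatic price is at least }\alpha\Bigl(1+\frac1{n_R}\Bigr)>1.
\end{equation}
This lets us prove the structure theorem for the two games at once.

\begin{theorem}\label{thm:structure}
Let $k=2$ and $\frac{n_R}{n_R+1}<\alpha<1$, and let $G$ be pairwise stable in the ICF-NCG or the DEI-NCG. Then $V_B$ is a clique, the bichromatic edges form a matching of size $n_B$, and each curious red agent is adjacent to all other red agents.
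\end{theorem}

\begin{proof}
Two curious agents of the same type are adjacent, since their edge has price at most $\alpha<1$ for both. Two non-curious agents of different types would be at distance more than $2$, which Proposition~\ref{prop:basic}(2) excludes. So the agent set $X$ of some type consists of curious agents. Let $Y$ be the set of curious agents of the other type. Then $X$ and $Y$ are cliques, and all bichromatic edges run between them.

Suppose that an edge $xy$ with $x\in X$ and $y\in Y$ meets another bichromatic edge. These two edges span a triangle, so $y$ reaches $x$ in two steps in $G-xy$. Any other path of length at most $2$ from $y$ that uses $xy$ has the form $y,x,z$ with $z\in X\cup Y$. As $z$ lies in the clique $Y$ or has a neighbor there, $z$ also stays within distance $2$ of $y$. By (G2), the gain of $xy$ for $y$ is $1$, so by \eqref{eq:dear} she deletes it, a contradiction.

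Thus the bichromatic edges form a matching that covers $X$. Its size must be $n_B$, so all blue agents are curious and form a clique. Finally, let $r$ be a curious red agent with blue partner $b$. She is adjacent to the other curious red agents. She is also adjacent to each non-curious red agent, who can reach $b$ in two steps only through $r$.
\end{proof}

\section{Decreasing Effort of Integration}

In the DEI-NCG, the preceding theorem extends to a characterization.

\begin{theorem}\label{thm:char}
Let $k=2$ and $\frac{n_R}{n_R+1}<\alpha<1$. The pairwise stable networks of the DEI-NCG are exactly the fully intra-connected networks whose bichromatic edges form a matching that covers $V_B$.
\end{theorem}

\begin{proof}
Monochromatic pairs have price $\alpha<1$, so a stable network contains them all, and Theorem~\ref{thm:structure} gives the matching. Conversely, a network of the stated form has diameter at most $2$, only monochromatic triangles, and only bichromatic non-edges. It is stable by \eqref{eq:dear} and Proposition~\ref{prop:basic}(3).
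\end{proof}

We come to the main theorem. Its proof uses only Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:exist}
For all $k\ge2$, all type sizes, and all $\alpha>0$, the DEI-NCG has a pairwise stable network.
\end{theorem}

\begin{proof}
For $\alpha\ge1$, take a star. Let $\alpha<1$, and let $m=n-n_R$ be the number of non-red agents. In the complete network, everybody has at least $m$ strangers. So if $\alpha(1+\frac1m)\le1$, all its prices are at most $1$ and it is stable.

Otherwise, let $G$ be a completion of the network of all monochromatic edges. It has diameter at most $2$, and each edge in a triangle is monochromatic and has price $\alpha<1$. Let $uv$ be a non-edge. It is bichromatic, so we may assume that $v$ is not red. Agent $u$ and her $e$ strangers have pairwise different types, because two strangers of the same type would form a triangle with $u$. Hence at least $e$ of these $e+1$ agents are not red. Counting $v$ as well gives
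\[
e+1\le m .
\]
So the price of $uv$ for $u$ is at least $\alpha(1+\frac1m)>1$, and $G$ is stable by Proposition~\ref{prop:basic}(3).
\end{proof}

\section{Conclusion}

We have reproved the three theorems of \citet{BLM22} under their original hypotheses. The existence proof for the DEI-NCG is summarized below, with $m=n-n_R$.
\begin{center}
\begin{tabular}{ccc}
\toprule
$\alpha\le\frac m{m+1}$ & $\frac m{m+1}<\alpha<1$ & $\alpha\ge1$\\
\midrule
complete network & any completion of the type cliques & any star\\
\bottomrule
\end{tabular}
\end{center}
The harmonic form of the cost plays no role in that proof. It works equally well if every agent pays $\alpha$ per friend and $q_j$ for her $j$-th stranger, where $2\alpha\ge q_1\ge q_2\ge\dots\ge\alpha$. One simply replaces $\alpha(1+\frac1m)$ by $q_m$.

\appendix
\section{Missing Proofs}

Proposition~\ref{prop:icf} corresponds to Propositions~4.1(4), 4.1(5), and~4.2 of \citet{BLM22}. We borrow their ideas of joining large types completely and of dropping the edges among non-curious agents. We choose the other bichromatic edges differently, because the construction in their arXiv version can fail for $k\ge3$. For three singleton types and $\frac12<\alpha<1$ it gives a triangle, whose edges have price $2\alpha>1$ and gain $1$.

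\begin{proof}[Proof of Proposition~\ref{prop:icf}]
For $\alpha\ge1$, take a star. Let $\alpha<1$. Call a type $T$ \emph{large} if $\alpha(1+\frac1{n_T})\le1$, and \emph{small} otherwise. Let $H$ join two agents whenever their types are equal or both large, and let $G$ be a completion of $H$. The table of prices shows the following.
\begin{itemize}
\item[(a)] A bichromatic edge in a triangle lies in $H$, so its price is at most $1$ for both endpoints.
\item[(b)] A bichromatic non-edge has an endpoint of a small type, for whom its price exceeds $1$.
\item[(c)] A monochromatic edge has price at most $\alpha$ for a curious endpoint.
\end{itemize}
Let $Z$ be the set of non-curious agents. If $Z=\emptyset$, then $G$ is stable by Proposition~\ref{prop:basic}(3). Otherwise, since $G$ has diameter at most $2$ and $k\ge2$, the set $Z$ is a proper subset of a single $V_T$. An agent in $Z$ has price $\beta=\alpha\bigl(1+\frac1{n_T(n_T-1)}\bigr)$ for each of her edges. If $\beta\le1$, then $G$ is again stable.

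So let $\beta>1$. Then $T$ is small, since $n_T(n_T-1)\ge n_T$. Delete all edges inside $Z$. A path of length at most $2$ that used such an edge lay within $V_T$, and any agent of $V_T\setminus Z$ is still adjacent to the rest of $V_T$. So the diameter remains at most $2$. Statements (a)--(c) persist, since curious agents keep their neighborhoods and losing friends only raises bichromatic prices. A non-edge inside $Z$ has price at least $\beta>1$, since $e=0$ and $f+2\le n_T$.

By (G1) and (G2), it remains to check that no $z\in Z$ wants to delete an edge $zy$ with $y\in V_T\setminus Z$. Let $w$ be a stranger of $y$. As $T$ is small, the edge $wy$ is not in $H$ and lies in no triangle. Hence $y$ is the only neighbor of $w$ in $V_T$. Deleting $zy$ therefore moves $z$ further from both $y$ and $w$, so the gain of $zy$ for $z$ is at least $2>2\alpha$.
\end{proof}

\end{document}
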